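# A short convergence proof for an interior-point trust-funnel algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the main convergence theorem for the interior-point trust-funnel algorithm of Curtis, Gould, Robinson and Toint (Math Program 161:73–134, 2017). As in that work, the problem functions are twice continuously differentiable, the primal iterates are bounded, and the solver used for the multipliers converges. We show that a run on a barrier subproblem either terminates or has a limit point that is stationary for the constraint violation and has linearly dependent active constraint gradients. All three parts of the original theorem follow, and one of its two regularity assumptions turns out to be redundant. We also recover convergence to first-order KKT points as the barrier parameter vanishes, provided that the assumptions hold uniformly and the multipliers in the Hessian do not grow too quickly. An example shows that this last proviso cannot be omitted.

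**Keywords** Nonlinear optimization · Barrier-SQP methods · Trust-region methods · Funnel mechanism · Global convergence

**Mathematics Subject Classification** 49M37 · 65K05 · 90C30 · 90C51 · 90C55

## 1 Introduction

We study the trust-funnel method of Curtis, Gould, Robinson and Toint [5] for the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\le 0, \tag{NP}$$

with $f:\mathbb R^N\to\mathbb R$ and $c:\mathbb R^N\to\mathbb R^M$. The method treats a sequence of barrier subproblems using inexact normal and tangential steps, either of which may be skipped. It keeps two trust-region radii and a decreasing bound on the constraint violation, called the funnel radius. Its main convergence result, [5, Theorem 4.31], comes after thirty-five preparatory lemmas and theorems. We reach a slightly stronger result, for the same algorithm, after eight short ones. No result of [5] is assumed.

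Trust funnels were introduced for equality constraints by Gould and Toint [9], whose analysis was corrected in [8]. The interior-point version [5], of which [4] is a variant, scales the slack variables in the manner of Byrd et al. [2]. Later analyses concern different algorithms. They include a two-phase method for equality constraints [6], a first-order method for problems with full-rank Jacobians [1], and a funnel SQP method [10] whose concise proof relies on global solutions of its quadratic subproblems and on a restoration phase. We know of no simplified proof of the theorem of [5].

The proof in [5] first obtains approximate stationarity for the constraint violation along a subsequence, then feasibility, and then termination. Along the way it distinguishes repeatedly between the classes of iterations that may be infinite. We replace these stages by one argument by contradiction. If a run is infinite and avoids degenerate stationary points of the violation, then at *every* iteration the trust-region radius for the constraints is at least a fixed multiple of the square root of the funnel radius (Lemma 3.3). This bound shows that each kind of iteration occurs only finitely often.

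Several ingredients are not ours. The square-root scale is familiar from the filter analysis of Fletcher et al. [7], which was adapted to funnels in [10]. A bound with exponent $3/4$ appears at the end of the analysis in [5], once the funnel radius is known to vanish, and our Lemma 3.4 uses the comparison made there in the proof of Theorem 4.30. The distinction between short and long tangential steps also occurs in [5, Lemmas 4.25 and 4.26], with an auxiliary threshold. Our contribution is to make this distinction at the threshold that the algorithm itself uses for discarding tangential steps, to obtain the radius bound at the outset, and to identify one hypothesis under which it yields the whole theorem. The routine material in Sect. 2.4, Lemma 3.1 and the proof of Theorem 4.1 follows [3,5].

In Sect. 2, we recall the algorithm and check that it is well posed. In Sect. 3, we prove the convergence theorem. In Sect. 4, we let the barrier parameter tend to zero, and Sect. 5 contains closing remarks.

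### 1.1 Notation

All norms are Euclidean, $J(x)$ is the Jacobian of $c$, and $e$ is a vector of ones. The $i$th entry of $s\in\mathbb R^M$ is $[s]_i$, and $S:=\operatorname{diag}(s)$. A vector $d\in\mathbb R^{N+M}$ has blocks $(d^x,d^s)$. A forcing function is a continuous, strictly increasing map of $[0,\infty)$ into itself that vanishes at zero. We write $a_k\lesssim b_k$, or $b_k\gtrsim a_k$, if $a_k\le Cb_k$ for all indices under discussion, where $C>0$ may depend on the run but not on $k$.

### 1.2 NLP and barrier preliminaries

The following is in force throughout.

**Assumption 1.1** Both $f$ and $c$ are of class $C^2$.

For $z=(x,s)$ and a barrier parameter $\mu>0$, let

$$f(z):=f(x)-\mu\sum_{i=1}^M\ln [s]_i,\qquad c(z):=c(x)+s,\qquad v(z):=\|c(z)\|.$$

The barrier subproblem is

$$\text{minimize}\ \ f(z)\quad\text{subject to}\quad c(z)=0,\ \ s>0. \tag{BSP}$$

We define the scaled Jacobian, a criticality measure for $v$, and a measure of rank by

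$$A(z):=\big(J(x)\ \ S\big),\qquad \pi^v(z):=\|A(z)^Tc(z)\|,\qquad \sigma(z):=\min_{\|y\|=1}\|A(z)^Ty\|.$$

We also set $\chi^v:=\pi^v/v$ if $v>0$, and $\chi^v:=0$ otherwise. Clearly

$$\sigma(z)v(z)\le\pi^v(z)\le\|A(z)\|\,v(z). \tag{1.1}$$

Since $A(z)^Ty=(J(x)^Ty,\,Sy)$, we have $\sigma(z)=0$ exactly when the active gradients $\{\nabla c_i(x):[s]_i=0\}$ are linearly dependent. In particular, $s>0$ implies $\sigma(z)>0$. Finally, the relations $s\ge0$, $c(z)\ge0$ and $\pi^v(z)=0$ are the first-order KKT conditions for

$$\text{minimize}\ \ \tfrac12v(z)^2\quad\text{subject to}\quad s\ge0. \tag{1.2}$$

## 2 The trust-funnel algorithm for the barrier subproblem

In this section, we recall [5, Algorithm 2] for a fixed $\mu$. We write all steps in scaled variables: with $P_k:=\operatorname{diag}(I,S_k)$, our step $d$ is the step $P_kd$ of [5]. The trial step $d_k=n_k+t_k$ therefore leads from $z_k$ to

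$$z_k^+:=(x_k+d_k^x,\ S_k(e+d_k^s)).$$

The values of $c,v,A,\pi^v,\chi^v,\sigma$ at $z_k$ carry the subscript $k$. The trust-region radii are $\delta_k^v$ and $\delta_k^f$, and the funnel radius is $v_k^{\max}$.

The parameters satisfy $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1$, $\{\kappa_{\rm tn},\kappa_{\rm v}\}\subset(1,\infty)$ and $\{\kappa_{\rm vf},\kappa_{\rm y},\kappa_{\rm D},\epsilon_\pi,\epsilon_v\}\subset(0,\infty)$. Every other $\kappa$ in this section lies in $(0,1)$, with $\kappa_{\rm vv}<\kappa_{\rm tt}$ and $\kappa_{\rm cd}\le1-\kappa_{\rm tg}$. Two forcing functions are chosen so that

$$\omega_t(\omega_n(\tau))\le\kappa_\omega\tau\quad\text{for all }\tau\ge0. \tag{2.1}$$

The models of $v$ and $f$ are

$$m_k^v(d):=\|c_k+A_kd\|,\qquad m_k^f(d):=f(z_k)+g_k^Td+\tfrac12d^TH_kd,$$

where $g_k:=(\nabla f(x_k),-\mu e)$ and

$$H_k:=\operatorname{diag}\Big(\nabla^2f(x_k)+\sum_{i=1}^M[y_k^{\rm B}]_i\nabla^2c_i(x_k),\ \ S_kD_kS_k\Big).$$

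Here $y_k^{\rm B}>0$ is any vector with $\|y_k^{\rm B}\|\le\kappa_{\rm y}$, and $D_k$ is any positive definite diagonal matrix with $\|D_k\|\le\kappa_{\rm D}$. The predicted reductions are

$$\begin{aligned}
\Delta m_k^{v,n}&:=v_k-m_k^v(n_k), & \Delta m_k^{v,d}&:=v_k-m_k^v(d_k),\\
\Delta m_k^{f,n}&:=m_k^f(0)-m_k^f(n_k), & \Delta m_k^{f,t}&:=m_k^f(n_k)-m_k^f(n_k+t_k).
\end{aligned}$$

### 2.1 The normal step

A normal step must be computed if

$$\pi_k^v>\omega_n(\pi_{k-1}^f)\quad\text{or}\quad v_k\ge\kappa_{\rm vv}v_k^{\max}, \tag{2.2}$$

where $\pi^f_{k-1}$ is defined in Sect. 2.2. It may be computed whenever $\pi_k^v>0$. Let $\mathcal N$ be the set of iterations in which it is computed, and set $n_k:=0$ for $k\notin\mathcal N$.

The Cauchy step $n_k^{\rm C}$ minimizes $m_k^v$ over the nonnegative multiples $n$ of $-A_k^Tc_k$ that satisfy

$$\|n\|\le\delta_k^v,\qquad e+n^s\ge\kappa_{\rm fbn}e. \tag{2.3}$$

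For $k\in\mathcal N$, the step $n_k$ is any vector satisfying (2.3) and

$$m_k^v(n_k)\le m_k^v(n_k^{\rm C}),\qquad n_k\in\operatorname{Range}(A_k^T). \tag{2.4}$$

Consequently, for all $k$,

$$\sigma_k\|n_k\|\le\|A_kn_k\|\le m_k^v(n_k)+v_k\le2v_k. \tag{2.5}$$

### 2.2 Lagrange multipliers and the tangential step

New multipliers $y_k$ are computed if

$$\|n_k\|\le\kappa_{\rm B}\delta_k,\qquad\text{where }\ \delta_k:=\min\{\kappa_{\rm vf}\delta_k^v,\delta_k^f\}. \tag{2.6}$$

Otherwise $y_k:=y_{k-1}$. In both cases $r_k:=\nabla m_k^f(n_k)+A_k^Ty_k$ and $\pi_k^f:=\|r_k\|$. Three tests are relevant:

$$\pi_k^f\le\epsilon_\pi\ \text{ and }\ v_k\le\epsilon_v; \tag{2.7a}$$

$$\pi_k^f\le\omega_t(\pi_k^v); \tag{2.7b}$$

$$\nabla m_k^f(n_k)^Tr_k\ge\kappa_\chi(\pi_k^f)^2. \tag{2.7c}$$

A tangential step is governed by a radius $\delta_k^t$ and a bound $b_k$, for which there are two options:

$$(\delta_k^t,b_k):=\begin{cases}\big(\delta_k,\ \kappa_{\rm tg}v_k+(1-\kappa_{\rm tg})m_k^v(n_k)\big)&\text{(relaxed)},\\ \big(\min\{\delta_k,\kappa_{\rm v}v_k^{\max}\},\ \kappa_{\rm tt}v_k^{\max}\big)&\text{(very relaxed; only if }k\notin\mathcal N).\end{cases} \tag{2.8}$$

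The step $t=t_k$ must satisfy

$$\|n_k+t\|\le\delta_k^t,\qquad e+n_k^s+t^s\ge\kappa_{\rm fbt}(e+n_k^s), \tag{2.9a}$$

$$m_k^f(n_k+t)\le m_k^f(n_k+t_k^{\rm C}), \tag{2.9b}$$

$$m_k^v(n_k+t)\le b_k, \tag{2.9c}$$

where $t_k^{\rm C}$ minimizes $m_k^f(n_k+t)$ over the nonnegative multiples $t$ of $-r_k$ that satisfy (2.9a).

When (2.6) holds, $y_k$ is found by applying an iterative solver to $\min_y\frac12\|\nabla m_k^f(n_k)+A_k^Ty\|^2$. An iterate is acceptable if (2.7a) or (2.7b) holds, or if (2.7c) holds and $t_k^{\rm C}$ satisfies (2.9c) for a permitted option in (2.8).

### 2.3 Iteration types and statement of the algorithm

The handling of the trial step depends on the conditions

$$\Delta m_k^{f,d}:=\Delta m_k^{f,n}+\Delta m_k^{f,t}\ge\kappa_\delta\Delta m_k^{f,t}, \tag{2.10}$$

$$v(z_k^+)\le v_k^{\max}, \tag{2.11}$$

$$n_k\ne0\quad\text{and}\quad\Delta m_k^{v,d}\ge\kappa_{\rm cd}\Delta m_k^{v,n}, \tag{2.12}$$

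and on the ratios

$$\rho_k^f:=\frac{f(z_k)-f(z_k^+)}{\Delta m_k^{f,d}},\qquad\rho_k^v:=\frac{v_k-v(z_k^+)}{\Delta m_k^{v,d}}.$$

A *slack reset* replaces $s$ by the componentwise maximum $\max\{s,-c(x)\}$. It makes $c(z)\ge0$ and increases neither $f(z)$ nor $v(z)$. To *accept* a step is to let $z_{k+1}$ be the slack reset of $z_k^+$.

---

**Algorithm 1** Trust-funnel algorithm for (BSP)

Choose $z_0$ and $y_{-1}$ with $(s_0,y_{-1})>0$, and apply a slack reset. Choose positive $\delta_0^v$, $\delta_0^f$ and $v_0^{\max}\ge v_0$, and set $\pi_{-1}^f:=0$. For $k=0,1,\dots$:

1. If $v_k>0$ and $\chi_k^v=0$, return the infeasible stationary point $z_k$.
2. Determine $n_k$ as in Sect. 2.1. If $k$ is the first member of $\mathcal N$ after a successful $f$-iteration, $\delta_k^v$ may be enlarged beforehand.
3. Determine $y_k$ as in Sect. 2.2. If (2.7a) holds, return the approximate first-order KKT point $(z_k,y_k)$.
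4. If (2.6) fails or (2.7b) holds, set $t_k:=0$. Otherwise $[k\in\mathcal T]$, compute $t_k$ satisfying (2.9), and *discard* it (reset it to zero) if $\|t_k\|>\kappa_{\rm tn}\|n_k\|$ and (2.10) fails.
5. Set $d_k:=n_k+t_k$ and apply the first case that fits. Quantities not mentioned are unchanged.
   - **$y$-iteration** $[k\in\mathcal Y]$: $d_k=0$.
   - **$f$-iteration** $[k\in\mathcal F]$: $t_k\neq0$, and (2.10) and (2.11) hold.
     - If $\rho_k^f\ge\eta_1$ $[k\in\mathcal S_f]$, accept the step. Choose $\delta_{k+1}^f\ge\delta_k^f$ if $\rho_k^f\ge\eta_2$, and $\delta_{k+1}^f\in[\gamma_2\delta_k^f,\delta_k^f]$ if not.
     - Otherwise choose $\delta_{k+1}^f\in[\gamma_1\delta_k^f,\gamma_2\delta_k^f]$.
   - **$v$-iteration** $[k\in\mathcal V]$: all remaining cases.
     - If (2.12) holds and $\rho_k^v\ge\eta_1$ $[k\in\mathcal S_v]$, accept the step, choose $\delta_{k+1}^v\ge\delta_k^v$, and set
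     $$v_{k+1}^{\max}:=\max\{\kappa_{\rm t1}v_k^{\max},\ v_{k+1}+\kappa_{\rm t2}(v_k-v_{k+1})\}. \tag{2.13}$$
     - Otherwise choose $\delta_{k+1}^v\in[\gamma_1\delta_k^v,\gamma_2\delta_k^v]$.

---

Iterations in $\mathcal S_f\cup\mathcal S_v$ are called *successful*. For $k\in\mathcal T$, the symbol $\Delta m_k^{f,t}$ always refers to the step as computed, before it is possibly discarded.

The method of [5] prescribes a particular $v_0^{\max}$ and a particular enlargement in Step 2, and it keeps $\delta_{k+1}^v=\delta_k^v$ for $k\in\mathcal S_v$ with $\rho_k^v<\eta_2$. These are special cases of the choices above. It also applies the discarding rule only to relaxed steps. This makes no difference, because (2.10) always holds when $n_k=0$. Thus every run of [5, Algorithm 2] is a run of Algorithm 1.

### 2.4 Well-posedness

The updates keep $\delta_k^v$, $\delta_k^f$ and $v_k^{\max}$ positive. By (2.3), (2.9a) and the slack reset,

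$$s_k>0,\qquad c_k\ge0,\qquad\sigma_k>0\qquad\text{for all }k. \tag{2.14}$$

By (1.1), $\pi_k^v=0$ if and only if $v_k=0$. Hence the exit in Step 1 is never taken, and $\pi_k^v>0$ for $k\in\mathcal N$. We first record the usual Cauchy decreases.

**Lemma 2.1** *If $k\in\mathcal N$, then*

$$\Delta m_k^{v,n}\ge\tfrac12\chi_k^v\min\Big\{\frac{\pi_k^v}{1+\|A_k\|^2},\ \delta_k^v,\ 1-\kappa_{\rm fbn}\Big\}>0.$$

*If $k\in\mathcal T$, then*

$$\Delta m_k^{f,t}\ge\tfrac12\kappa_\chi\pi_k^f\min\Big\{\frac{\kappa_\chi\pi_k^f}{1+\|H_k\|},\ (1-\kappa_{\rm B})\delta_k^t,\ (1-\kappa_{\rm fbt})\kappa_{\rm fbn}\Big\}>0.$$

*Proof* If a quadratic $q$ has $q'(0)\le-p<0$ and $q''\le L$ with $L>0$, then $q(0)-q(\tau)\ge\frac12p\tau$ for $0\le\tau\le p/L$.

For $k\in\mathcal N$, apply this to $q(\tau)=\frac12m_k^v(\tau u)^2$ with $u=-A_k^Tc_k/\pi_k^v$, $p=\pi_k^v$ and $L=1+\|A_k\|^2$. The step $\tau u$ satisfies (2.3) for $0\le\tau\le\min\{\delta_k^v,1-\kappa_{\rm fbn}\}$. The first bound then follows from (2.4) and $\frac12(v_k^2-m_k^v(n_k)^2)\le v_k\Delta m_k^{v,n}$.

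For $k\in\mathcal T$, tests (2.7a) and (2.7b) fail, so $\pi_k^f>0$ and (2.7c) holds. Take $q(\tau)=m_k^f(n_k+\tau u)$ with $u=-r_k/\pi_k^f$, $p=\kappa_\chi\pi_k^f$ and $L=1+\|H_k\|$. Under either option in (2.8) we have $\|n_k\|\le\kappa_{\rm B}\delta_k^t$ and $e+n_k^s\ge\kappa_{\rm fbn}e$. So $\tau u$ satisfies (2.9a) for $0\le\tau\le\min\{(1-\kappa_{\rm B})\delta_k^t,(1-\kappa_{\rm fbt})\kappa_{\rm fbn}\}$, and (2.9b) gives the second bound. □

The next lemma collects what we need from the logic of the algorithm.

**Lemma 2.2** *The sequence $\{v_k^{\max}\}$ is nonincreasing, and $v_k\le v_k^{\max}$ for all $k$. If iteration $k$ reaches Step 5, then:*

(i) *If $k\in\mathcal N$, then (2.12) holds and $\Delta m_k^{v,d}>0$. If $k\notin\mathcal N$, then $m_k^v(d_k)\le\kappa_{\rm tt}v_k^{\max}$.*

(ii) *If $k\in\mathcal S_v$, then $k\in\mathcal N$, (2.11) holds, and $v_k^{\max}-v_{k+1}^{\max}\gtrsim\Delta m_k^{v,d}$.*

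(iii) *If $k\in\mathcal Y$, then $\pi_k^v\le\omega_n(\pi_{k-1}^f)$ and $\pi_k^f\le\kappa_\omega\pi_{k-1}^f$.*

*Proof* (i) For $k\in\mathcal N$, the relaxed form of (2.9c) holds for the computed tangential step, if there is one, and also for $t=0$. Thus $\Delta m_k^{v,d}\ge(1-\kappa_{\rm tg})\Delta m_k^{v,n}>0$, which gives (2.12). For $k\notin\mathcal N$, we have $v_k<\kappa_{\rm vv}v_k^{\max}$ and so $m_k^v(d_k)\le\max\{v_k,\kappa_{\rm tt}v_k^{\max}\}=\kappa_{\rm tt}v_k^{\max}$.

(ii) We prove this together with the opening claims, assuming inductively that $v_k\le v_k^{\max}$. If $k\notin\mathcal S_v$, the funnel radius is unchanged, and either $z_{k+1}=z_k$ or (2.11) holds. So $v_{k+1}\le v_{k+1}^{\max}$. If $k\in\mathcal S_v$, then $k\in\mathcal N$ by (2.12), and

$$v_k^{\max}\ge\theta:=v_k-v_{k+1}\ge v_k-v(z_k^+)\ge\eta_1\Delta m_k^{v,d}>0.$$

This gives (2.11). The two terms in (2.13) are at most $v_k^{\max}-(1-\kappa_{\rm t1})\theta$ and $v_k^{\max}-(1-\kappa_{\rm t2})\theta$, and the second exceeds $v_{k+1}$. The claims follow.

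(iii) If $d_k=0$, then $k\notin\mathcal N$ by (i). Hence $n_k=t_k=0$, (2.2) fails, and (2.6) holds. A computed tangential step would be nonzero by Lemma 2.1, and it would be kept because (2.10) would hold. So $k\notin\mathcal T$, which means that (2.7b) holds. Now combine (2.7b), the failure of (2.2), and (2.1). □

These lemmas show that $\rho_k^f$ and $\rho_k^v$ have positive denominators whenever they are needed. The Cauchy steps are admissible choices of $n_k$ and $t_k$, so it only remains to check that an acceptable $y_k$ is found. For this we use [5, Assumption 3.1].

**Assumption 2.1** When run indefinitely, the least-squares solver generates bounded iterates $y^{(i)}$ whose residuals $r^{(i)}:=\nabla m_k^f(n_k)+A_k^Ty^{(i)}$ satisfy $A_kr^{(i)}\to0$.

**Lemma 2.3** *Under Assumption 2.1, some $y^{(i)}$ is acceptable.*

*Proof* Pass to a subsequence along which $r^{(i)}\to r$, so that $A_kr=0$. If $r=0$, then (2.7a) eventually holds when $v_k=0$, and (2.7b) eventually holds when $v_k>0$.

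If $r\ne0$, then $\nabla m_k^f(n_k)^Tr=\|r\|^2$, so (2.7c) eventually holds. The corresponding Cauchy steps are multiples of $r^{(i)}$ of norm at most $2\delta_k$. Hence $A_kt_k^{\rm C}\to0$, and $m_k^v(n_k+t_k^{\rm C})\to m_k^v(n_k)$ as $i\to\infty$. This limit is strictly less than $b_k$, with the relaxed option if $k\in\mathcal N$ and the very relaxed option if $k\notin\mathcal N$. So (2.9c) eventually holds too. □

## 3 Convergence of the algorithm for the barrier subproblem

Throughout this section, Assumptions 1.1 and 2.1 hold, as does [5, Assumption 4.1]:

**Assumption 3.1** The sequence $\{x_k\}$ is bounded.

We begin with its standard consequences.

**Lemma 3.1** *The sequences $\{v_k\}$, $\{z_k\}$, $\{A_k\}$, $\{g_k\}$ and $\{H_k\}$ are bounded, and $\{f(z_k)\}$ is bounded below. For all $k$ with $\|d_k\|\le\frac12$,*

$$|f(z_k^+)-m_k^f(d_k)|+|v(z_k^+)-m_k^v(d_k)|\lesssim\|d_k\|^2. \tag{3.1}$$

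*Proof* We have $v_k\le v_0^{\max}$ and $\|s_k\|\le v_k+\|c(x_k)\|$, from which the boundedness claims follow. Next,

$$\begin{aligned}
f(z_k^+)-m_k^f(d_k)&=f(x_k+d_k^x)-f(x_k)-\nabla f(x_k)^Td_k^x\\
&\quad-\mu\sum_{i=1}^M\big(\ln(1+[d_k^s]_i)-[d_k^s]_i\big)-\tfrac12d_k^TH_kd_k,\\
c(z_k^+)-c_k-A_kd_k&=c(x_k+d_k^x)-c(x_k)-J(x_k)d_k^x.
\end{aligned}$$

Now use Taylor's theorem on a bounded set, together with $|\ln(1+\tau)-\tau|\le\tau^2$ for $|\tau|\le\frac12$. □

Our aim is to refute the following hypothesis:

$$\text{Algorithm 1 does not terminate, and }\ \epsilon:=\inf_k\max\{\pi_k^v,\sigma_k\}>0. \tag{H}$$

Under (H), the criticality measures drop out of the Cauchy decreases.

**Lemma 3.2** *If (H) holds, then*

$$\max\{\pi_k^f,\pi_k^v\}\gtrsim1\quad\text{and}\quad\min\{\|n_k\|,1\}\lesssim v_k\qquad\text{for all }k, \tag{3.2}$$

$$\Delta m_k^{v,d}\gtrsim\min\{v_k,\delta_k^v\}\qquad\text{for }k\in\mathcal N, \tag{3.3}$$

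$$\Delta m_k^{f,t}\gtrsim\min\{1,\delta_k^t\}\qquad\text{for }k\in\mathcal T. \tag{3.4}$$

*Proof* If $\sigma_k\ge\epsilon$, then (1.1) and (2.5) give $\pi_k^v\ge\epsilon v_k$ and $\|n_k\|\le2v_k/\epsilon$. If instead $\pi_k^v\ge\epsilon$, then (1.1) and Lemma 3.1 give $\pi_k^v\gtrsim v_k\gtrsim1$. In both cases $\pi_k^v\gtrsim v_k$, and the second bound in (3.2) holds. The first holds because (2.7a) always fails, so that either $\pi_k^f>\epsilon_\pi$ or $\pi_k^v\gtrsim v_k>\epsilon_v$.

For $k\in\mathcal N$, we have $\chi_k^v\gtrsim1$ and $v_k\lesssim1$, so (3.3) follows from Lemma 2.1 and (2.12). For $k\in\mathcal T$, we have $\pi_k^f>\omega_t(\pi_k^v)$. With (3.2) this gives $\pi_k^f\gtrsim1$, and Lemma 2.1 yields (3.4). □

We now come to the central estimate.

**Lemma 3.3** *If (H) holds, then $\delta_k^f\gtrsim1$ and $\delta_k^v\gtrsim\sqrt{v_k^{\max}}$ for all $k$.*

*Proof* The radius $\delta_k^f$ can decrease only if $k\in\mathcal F$ and $\rho_k^f<\eta_2$. The ratio $\delta_k^v/\sqrt{v_k^{\max}}$ can decrease only if $k\in\mathcal V\setminus\mathcal S_v$. In either case, the new value is at least $\gamma_1$ times the old one. It therefore suffices to prove each bound at these iterations, at all of which $d_k\ne0$.

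Let $k\in\mathcal F$ with $\rho_k^f<\eta_2$, so that $\|d_k\|\le\delta_k^t\le\delta_k^f$. If $\|d_k\|\le\frac12$, then (3.4), (2.10) and (3.1) give

$$\|d_k\|\le\min\{1,\delta_k^t\}\lesssim(1-\eta_2)\Delta m_k^{f,d}<f(z_k^+)-m_k^f(d_k)\lesssim\|d_k\|^2.$$

Hence $\delta_k^f\ge\|d_k\|\gtrsim1$, whether or not $\|d_k\|\le\frac12$.

Now let $k\in\mathcal V\setminus\mathcal S_v$. Since $v_k^{\max}\le v_0^{\max}$, it is enough to show that $\delta_k^v\gtrsim\min\{1,\sqrt{v_k^{\max}}\}$. By (2.3) and (2.9a) we have $\|d_k\|\le\max\{1,\kappa_{\rm vf}\}\delta_k^v$, so we may assume that $\|d_k\|\le\frac12$.

**Case 1:** $\|t_k\|\le\kappa_{\rm tn}\|n_k\|$. Then $0<\|d_k\|\le(1+\kappa_{\rm tn})\|n_k\|$, so $k\in\mathcal N$. By Lemma 2.2(i), the step was rejected because $\rho_k^v<\eta_1$. From (3.2), (2.3), (3.3) and (3.1),

$$\|d_k\|\lesssim\min\{\|n_k\|,1\}\lesssim\min\{v_k,\delta_k^v\}\lesssim(1-\eta_1)\Delta m_k^{v,d}<v(z_k^+)-m_k^v(d_k)\lesssim\|d_k\|^2.$$

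Hence $\delta_k^v\gtrsim\|d_k\|\gtrsim1$.

**Case 2:** $\|t_k\|>\kappa_{\rm tn}\|n_k\|$. Then $t_k$ is nonzero and was not discarded in Step 4, so (2.10) holds. As $k\notin\mathcal F$, it must be that $v(z_k^+)>v_k^{\max}$. On the other hand, the model value lies inside the funnel with the margin

$$v_k^{\max}-m_k^v(d_k)\gtrsim\min\{v_k^{\max},\delta_k^v\}.$$

For $k\notin\mathcal N$, this follows from Lemma 2.2(i). For $k\in\mathcal N$, it follows from (3.3), because the left-hand side equals $(v_k^{\max}-v_k)+\Delta m_k^{v,d}$ and $v_k\le v_k^{\max}$. By (3.1), we conclude that

$$\min\{v_k^{\max},\delta_k^v\}\lesssim v(z_k^+)-m_k^v(d_k)\lesssim\|d_k\|^2\lesssim(\delta_k^v)^2.$$

Hence $\delta_k^v\gtrsim\min\{\sqrt{v_k^{\max}},1\}$. □

Near feasibility, the radii are thus much larger than the normal step. This rules out successful $v$-iterations there.

**Lemma 3.4** *If (H) holds, then $v_k\gtrsim1$ for $k\in\mathcal S_v$.*

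*Proof* We have $v_k>0$ on $\mathcal S_v\subseteq\mathcal N$. If the claim fails, then $v_k\to0$ along an infinite set $\mathcal K\subseteq\mathcal S_v$. Consider sufficiently large $k\in\mathcal K$.

By (3.2) and Lemma 3.3, $\|n_k\|\lesssim v_k$ and $\delta_k\gtrsim\sqrt{v_k}$, so (2.6) holds. Since (2.7a) fails and $\pi_k^v\lesssim v_k$, we have $\pi_k^f>\epsilon_\pi>\omega_t(\pi_k^v)$. Thus $k\in\mathcal T$, and $\delta_k^t=\delta_k$ because $k\in\mathcal N$. By (3.4) and Lemma 3.1,

$$\Delta m_k^{f,t}\gtrsim\sqrt{v_k},\qquad\text{whereas}\qquad|\Delta m_k^{f,n}|\lesssim\|n_k\|+\|n_k\|^2\lesssim v_k.$$

So (2.10) holds, and the nonzero step $t_k$ is kept. Lemma 2.2(ii) gives (2.11). Therefore $k\in\mathcal F$, contradicting $k\in\mathcal V$. □

It remains to count the iterations of each kind.

**Theorem 3.5** *Under Assumptions 1.1, 2.1 and 3.1, either Algorithm 1 terminates finitely or $\liminf_{k\to\infty}\max\{\pi_k^v,\sigma_k\}=0$.*

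*Proof* Suppose not. Since every $\sigma_k$ is positive, (H) holds.

For $k\in\mathcal S_v$, Lemmas 3.3 and 3.4 give $v_k\gtrsim1$ and $\delta_k^v\gtrsim\sqrt{v_k}\gtrsim1$. By (3.3) and Lemma 2.2(ii), each such iteration lowers the funnel radius by at least a fixed positive amount. So $\mathcal S_v$ is finite, and $v_k^{\max}$ is eventually a positive constant. Lemma 3.3 now bounds $\delta_k^v$, $\delta_k^f$ and $\delta_k^t$ away from zero.

Beyond the last member of $\mathcal S_v$, the value $f(z_k)$ changes only for $k\in\mathcal S_f$. It then falls by at least $\eta_1\kappa_\delta\Delta m_k^{f,t}\gtrsim1$, by (3.4). As it is bounded below, $\mathcal S_f$ is finite.

Step 2 therefore enlarges $\delta_k^v$ only finitely often. From some point on, the product $\delta_k^v\delta_k^f$ never increases, and each $f$- or $v$-iteration multiplies it by at most $\gamma_2<1$. As it is bounded away from zero, $\mathcal F\cup\mathcal V$ is finite.

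All large $k$ thus belong to $\mathcal Y$. Lemma 2.2(iii) gives $\pi_k^f\to0$ and $\pi_k^v\to0$, which contradicts (3.2). □

For the final statement we recall [5, Assumption 4.2].

**Assumption 3.2** Whenever $\pi_k^v\to0$ along an infinite index set $\mathcal K$, every limit point $z_*$ of $\{z_k\}_{k\in\mathcal K}$ has $\sigma(z_*)>0$.

**Theorem 3.6** *Let Assumptions 1.1, 2.1 and 3.1 hold.*

(i) *Either Algorithm 1 terminates finitely, or there is an infinite index set $\mathcal K$ with*

$$\lim_{k\in\mathcal K}\min\{v_k,\chi_k^v\}=\lim_{k\in\mathcal K}\pi_k^v=\lim_{k\in\mathcal K}\sigma_k=0.$$

*In the second case, every limit point $z_*$ of $\{z_k\}_{k\in\mathcal K}$ has $\pi^v(z_*)=\sigma(z_*)=0$ and is a first-order KKT point of (1.2).*

(ii) *If Assumption 3.2 also holds, then Algorithm 1 terminates finitely in Step 3 with an approximate first-order KKT point of (BSP), that is, one satisfying (2.7a).*

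*Proof* Part (i) follows from Theorem 3.5, the inequality $\min\{v_k,\chi_k^v\}^2\le v_k\chi_k^v=\pi_k^v$, continuity, and (2.14). Since $\{z_k\}$ is bounded, an infinite run has a limit point as in (i), which Assumption 3.2 forbids. The exit in Step 1 is never taken, so (ii) follows. □

Theorem 3.6 contains all three parts of [5, Theorem 4.31]. The first part there is our (i) without the statements about $\sigma$. The second says that, under Assumption 3.2, either the algorithm terminates or the limit points in (i) are feasible. The third says that, under Assumption 3.2 and Assumption 4.1 below, the algorithm terminates, either in Step 1 with $v_k>\kappa_{\rm c}$ or in Step 3. Our (ii) implies both.

## 4 Convergence for the nonlinear optimization problem

The outer method [5, Algorithm 3] calls Algorithm 1 for barrier parameters with $0<\mu_{j+1}\le\gamma_\mu\mu_j$, where $\gamma_\mu\in(0,1)$. The starting point and the parameters, including $\kappa_{\rm y}$, may change from one call to the next. Call $j$ uses

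$$\epsilon_\pi\le\zeta_1\mu_j^\alpha,\qquad\epsilon_v\le\zeta_2\mu_j^\beta,\qquad[D_k]_{ii}=\min\{\kappa_{\rm D},\ \mu_j[s_k]_i^{-2}\}, \tag{4.1}$$

with fixed $\zeta_1\in(0,1)$, $\alpha\ge1$ and $\zeta_2,\beta>0$. Only now do we use [5, Assumption 4.3].

**Assumption 4.1** For some $\kappa_{\rm c},\kappa_{\rm J}>0$, every iterate with $v_k\le\kappa_{\rm c}$ satisfies $\sigma(x_k,\max\{-c(x_k),0\})\ge\kappa_{\rm J}$.

In the rest of this section, the subscript $j$ marks quantities from the last iteration of call $j$.

**Theorem 4.1** *Suppose that (4.1) and Assumptions 1.1, 2.1, 3.1, 3.2 and 4.1 hold in every call, with $\kappa_{\rm c}$, $\kappa_{\rm J}$ and the bound on $\{x_k\}$ independent of $j$. Then every call terminates. If, in addition,*

$$\|y_j^{\rm B}\|\,v_j\to0, \tag{4.2}$$

*then $\{(x_j,s_j,y_j)\}$ is bounded, and each of its limit points satisfies the first-order KKT conditions of (NP):*

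$$\nabla f(x_*)+J(x_*)^Ty_*=0,\qquad c(x_*)+s_*=0,\qquad S_*y_*=0,\qquad(s_*,y_*)\ge0.$$

*Proof* By Theorem 3.6(ii), each call ends with (2.7a). Hence $r_j\to0$, $v_j\to0$, and $\{z_j\}$ is bounded. By (2.14), $s_j\ge\max\{-c(x_j),0\}$, and so $\sigma_j\ge\kappa_{\rm J}$ for large $j$. Then (2.5) gives $\|n_j\|\le2v_j/\kappa_{\rm J}$.

By (4.1), $\|S_jD_jS_j\|\le\mu_j$. Thus $\|H_j\|$ is at most a fixed multiple of $1+\|y_j^{\rm B}\|$, and (4.2) gives $H_jn_j\to0$. Therefore

$$g_j+A_j^Ty_j=r_j-H_jn_j\to0.$$

Since $\sigma_j\ge\kappa_{\rm J}$, the sequence $\{y_j\}$ is bounded, and the three equations follow in the limit. Finally, the slack block of $r_j$ shows that, for every $i$ and all large $j$,

$$[s_j]_i[y_j]_i\ge\mu_j-\mu_j\|n_j\|-\zeta_1\mu_j^\alpha>0.$$

As $s_j>0$, we obtain $(s_*,y_*)\ge0$. □

**Remark 4.2** Condition (4.2) holds if the vectors $y_j^{\rm B}$ are bounded, or if $\kappa_{\rm y}\mu_j^\beta\to0$. It is not among the stated hypotheses of the corresponding result [5, Theorem 5.1]. The proof given there reuses an argument that needs a fixed bound on $y^{\rm B}$, although $\kappa_{\rm y}$ is allowed to grow as $\mu\to0$.

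Some such condition is necessary. Take $f(x)=[x]_2-[x]_1$ and $c(x)=[x]_1(1+[x]_2)$, with $\epsilon_\pi=\mu/2$, $\epsilon_v=\mu$, $\kappa_{\rm y}=2/\mu$, $\kappa_{\rm fbn}\le\frac12$ and unit initial radii. Start every call at $(x,s)=(0,\mu)$, and start the multiplier solver at $y=1$. For small $\mu$, the normal Cauchy step is $-\mu(1+\mu^2)^{-1}(1,0,\mu)$. With this step and the admissible choice $y^{\rm B}=(1+\mu^2)/\mu$, the residual at $y=1$ has $r^x=0$ and $|r^s|\le\mu^3$. Every call therefore returns its starting point. All hypotheses of Theorem 4.1 other than (4.2) hold, yet $\nabla f(0)+y\nabla c(0)=(y-1,1)\ne0$ for every $y$.

## 5 Conclusion and discussion

For smooth problems, bounded iterates and a convergent multiplier solver, we have shown that the trust-funnel algorithm can fail to terminate only by approaching, along a subsequence, a stationary point of the constraint violation with dependent active gradients. The proof rests on the fact that a $v$-iteration is rejected for one of two reasons. Either the step is at most a multiple of its normal component and the model is inaccurate, or the trial point leaves the funnel. Under (H), the first requires a radius of order one and the second a radius of order $\sqrt{v_k^{\max}}$.

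Two ingredients of the analysis in [5] are not needed for the barrier subproblem. One is the uniform singular value bound of Assumption 4.1. The other is the safeguard [5, (3.31)], which enlarges $\delta_k^v$ after a successful $f$-iteration: Theorem 3.6 holds for any enlargement in Step 2, including none.
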